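\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\T}{^{\top}}

\title{Minimax Tracking of Time-Varying Spillovers on Directed Networks with Correlated Gaussian Shocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neighbouring districts, counties or firms move together for two reasons: activity spills over along their links, and the same shocks hit them at once. We determine how accurately a changing spillover can be tracked when both are present. The model is the linear network autoregression. Its shocks are Gaussian and independent over time, with a fixed unknown covariance of no prescribed structure. The intercept, the own-lag coefficient and the spillover may all change in every period, the last two within fixed bounds. The answer depends on the network only through $\nu_T$, the dispersion of the $T$ outermost eigenvalues of the weight matrix, where $T$ is the length of the panel. We assume that the second moments of the outcomes and of the neighbour-averaged shocks exceed those of the shocks by a factor at most exponential in $1+\nu_T$. Then, on every network, directed or not, the minimax error for the current spillover is of order $\min(1,\nu_T^{-1/2})$. We also find the minimax error under any modulus of continuity for the drift. A freely moving spillover can be tracked consistently on undirected networks of bounded degree exactly when both the number of nodes and $T$ grow, and on no network when $T$ is fixed. The upper bound rests on a covariance estimate that has the right order in all but a bounded number of directions, although each period has its own coefficients. It is computed by exhaustive search, and it also yields an exact sign test of no spillover.
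\end{abstract}

\section{Introduction}\label{sec:intro}

Let $y_t\in\R^N$ record the outcomes at the nodes of a known network with row-normalised weight matrix $W$, and suppose that
\begin{equation}\label{eq:model}
y_t=\beta_{0,t}\one+\beta_{1,t}Wy_{t-1}+\beta_{2,t}y_{t-1}+\varepsilon_t,\qquad t=1,\dots,T.
\end{equation}
\citet{prp} ask what one cross-section reveals about the current spillover $\beta_{1,t}$. For shocks with covariance $\sigma^2I$ and a spatially unstructured mean, they show that the expected information is close to a graph functional $\tau_W$, which is of order $N$ on regular graphs of bounded degree. When the information diverges, their filter is consistent as $N\to\infty$, however short the panel.

Uncorrelated shocks are a strong assumption here. Weather, policy and epidemic waves reach many nodes at once, in patterns that may follow the network. These are the correlated effects of \citet{manski}, and they are the first alternative explanation for any estimated spillover. The usual response is to estimate the covariance from residuals. That breaks down when the coefficients move. In almost any chosen direction of $\R^N$, one free coefficient per period can make every residual vanish, so the Gaussian likelihood is unbounded. It is then unclear whether a drifting spillover can be told apart from correlated shocks at all. We show that it can, say on which networks, and find the optimal accuracy.

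\paragraph{Contributions.} Throughout, the shocks are independent $\calN(0,\Sigma)$ vectors, $\Sigma$ is unknown, and the two slope coefficients are bounded. The measure $\nu_T$ is defined in \eqref{eq:nu}. The upper bounds assume that an amplification factor, defined in \eqref{eq:kappa}, is at most exponential in $1+\nu_T$.

\begin{enumerate}[leftmargin=*,itemsep=1pt]
\item \emph{A ceiling on information} (Theorem~\ref{thm:ceiling}). A small spillover path $b$ cannot be reliably distinguished from no spillover unless $\nu_T\sum_tb_t^2$ exceeds a constant. Since $\nu_T\le T$, adding nodes cannot compensate for a short panel. The result covers complex eigenvalues and matrices that cannot be diagonalised.

\item \emph{Learning the covariance while every coefficient moves} (Theorem~\ref{thm:cov}). On a subsystem whose dimension may be proportional to $T$, we estimate the shock covariance up to constant factors. The estimate is too small in no direction and too large in boundedly many. No stretch of stable coefficients is needed.

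\item \emph{The minimax accuracy} (Theorem~\ref{thm:minimax}). If the spillover moves by at most $\omega(k)$ in $k$ periods, the minimax error for its current value is of order
\[
\min\Big[1,\ \min_{1\le m\le T}\max\{\omega(m-1),(m\nu_T)^{-1/2}\}\Big].
\]
The constants do not depend on $N$, $T$, $W$ or $\omega$, and there is no logarithmic gap.

\item \emph{An exact test} (Corollary~\ref{cor:test}). The signs of the period-by-period estimates give a test of no spillover whose null law is exactly binomial for every $\Sigma$. Under the amplification condition it detects a sustained spillover at the optimal rate.
\end{enumerate}

\paragraph{Related work.} \citet{prp} leave open a minimax upper bound over a class of paths and the joint behaviour in $N$ and $T$. We settle both questions for the model with unknown $\Sigma$. Network autoregressions with constant coefficients are studied by \citet{zhu} and \citet{af}, and smoothly varying grouped coefficients by \citet{li}. \citet{hayes} show that identified peer effects can be inestimable in static models with growing degrees.

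Two approaches to correlated shocks are established. One gives the covariance a spatial or factor structure \citep{shilee,yin,baichen}. In particular, \citet{baichen} obtain consistency for fixed $T$ with a fixed number of factors. Theorem~\ref{thm:ceiling} shows that in \eqref{eq:model} some such restriction is indispensable. The other approach leaves the covariance free and holds the coefficients constant. \citet{dk} then obtain inference at rate $T^{-1/2}$, while the feasible generalised least squares of \citet{parks} needs $T\ge N$ \citep{bk}. We know of no published minimax result that allows both an unstructured covariance and new coefficients in every period.

Several ingredients of the proofs have precedents. The prior in Theorem~\ref{thm:ceiling} is a holomorphic analogue of Brownian motion on a group, whose quasi-invariance goes back to \citet{ahk}. Lemma~\ref{lem:overfit} uses Gaussian averaging in the spirit of \citet{oliveira}. Lemma~\ref{lem:committee} combines the sampling argument of \citet{clarkson} with the passage from lotteries to committees in \citet{jmw}. Sign tests with predictable weights are due to \citet{cd}.

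\paragraph{Outline.} Section~\ref{sec:model} sets out the model and the estimator. Section~\ref{sec:theory} states the results and Section~\ref{sec:disc} discusses their scope. All proofs are in Appendix~\ref{app}.

\section{Network models with correlated shocks}\label{sec:model}

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $s_1\ge s_2\ge\cdots$ for singular values. Positive constants $c,C$ may change from line to line. They never depend on $N$, $T$ or $W$.

A network is a nonnegative $N\times N$ matrix $W$ with zero diagonal, $W\one=\one$ and $N\ge3$. Remove one copy of the eigenvalue $1$, and call the remaining eigenvalues $\lambda_1,\dots,\lambda_{N-1}$. They lie in the closed unit disc. The \emph{spectral dispersion} is
\begin{equation}\label{eq:nu}
\nu_T=\min_{a\in\R}\ \max_{J\subset\{1,\dots,N-1\},\ |J|\le T}\ \sum_{k\in J}|\lambda_k-a|^2 .
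\end{equation}
The minimum is attained at some $a_*\in[-1,1]$. Allowing complex $a$ does not lower it, because the objective is convex and invariant under conjugation. For a real square matrix $A$, put $\nu(A)=\min_a\sum_k|\lambda_k(A)-a|^2$, with the sum over all its eigenvalues. The functional of \citet{prp} is $\tau_W=\|(I-\one\one\T/N)W\|_F^2$.

\subsection{The Gaussian model}
In \eqref{eq:model}, $y_0$ is fixed and the $\varepsilon_t$ are independent $\calN(0,\Sigma)$ with $\Sigma\succ0$. The coefficient paths are unknown and deterministic, with $|\beta_{1,t}|,|\beta_{2,t}|\le2$. Let $\calF_t=\sigma(y_0,\dots,y_t)$.

The \emph{amplification} $\kappa\ge1$ is the smallest number such that
\begin{equation}\label{eq:kappa}
\E(u\T y_t)^2\le\kappa\,u\T\Sigma u,\qquad u\T W\Sigma W\T u\le\kappa\,u\T\Sigma u\qquad(u\perp\one,\ 0\le t\le T).
\end{equation}
For a fixed $L>0$ we consider the condition
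\begin{equation}\label{eq:A}
\log\kappa\le L(1+\nu_T).
\end{equation}
It imposes no sparsity, decay of correlations or factor structure.

A \emph{modulus} is a nondecreasing subadditive function $\omega$ on $\{0,1,\dots\}$ with $\omega(0)=0$. Let $\mathcal P(\omega,L)$ be the set of parameters that satisfy \eqref{eq:A} and $|\beta_{1,t}-\beta_{1,s}|\le\omega(|t-s|)$. Taking $\omega(k)=4$ for $k\ge1$ leaves the spillover free. The other two paths are never assumed smooth.

\subsection{The estimator}\label{sec:est}
Let $h=\lfloor T/2\rfloor$, and suppose that $\nu_T>0$ and $T\ge192$.

\emph{Step 1: reduction.} Lemma~\ref{lem:reduce} provides an $n\times N$ matrix $\Pi$ and an $n\times n$ matrix $A$, with $n\le h/24$ and $\nu(A)\ge c\nu_T$, such that $z_t=\Pi y_t$ obeys
\begin{equation}\label{eq:red}
z_t=(\beta_{1,t}A+\beta_{2,t}I)z_{t-1}+e_t,\qquad e_t\sim\calN(0,\Sigma_z),\quad\Sigma_z=\Pi\Sigma\Pi\T .
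\end{equation}

\emph{Step 2: covariance.} For a path $\theta=(\theta_t)_{t\le h}$ in $\R^2$ define
\[
r_t(\theta)=z_t-(\theta_{1,t}A+\theta_{2,t}I)z_{t-1},\qquad S(\theta)=\frac1h\sum_{t\le h}r_t(\theta)r_t(\theta)\T .
\]
Put $\nu_0=18\cdot287$. If $\nu(A)<\nu_0$, set $\hat\Sigma=S(0)$. Otherwise let $S_+(\theta)=S(\theta)+e^{-C_0h}S(0)$, let $\theta$ range over the finitely many paths with entries in $[-3,3]\cap e^{-2C_0h}\mathbb Z$, and define
\begin{align*}
\calC_0&=\{\theta:\ \det S_+(\theta)\le e^{C_1h}\textstyle\min_{\theta'}\det S_+(\theta')\},\\
\calC&=\{\theta\in\calC_0:\ \text{for all }\theta'\in\calC_0,\ S_+(\theta')^{-1}S_+(\theta)\text{ has at most two eigenvalues above }C_2\}.
\end{align*}
The constants $C_0,C_1,C_2$ depend only on $L$ and are fixed in the proof of Theorem~\ref{thm:cov}. Choose $\theta^1,\dots,\theta^{143}\in\calC$ as in Lemma~\ref{lem:committee} and set $\hat\Sigma=\sum_jS(\theta^j)$. If this is undefined, or if $\hat\Sigma$ is singular, set $\hat\Sigma=I$.

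\emph{Step 3: one regression per period.} For $h+2\le t\le T$, regress $z_t$ on $Az_{t-1}$ and $z_{t-1}$ by generalised least squares with weight $\hat\Sigma^{-1}$. Let $\hat\beta_t$ be the coefficient of $Az_{t-1}$, and let $\tilde\beta_m$ be a median of the last $m$ of these estimates.

\section{Theory}\label{sec:theory}

\subsection{Spectral dispersion and the limits of identification}

\begin{theorem}[A ceiling on information]\label{thm:ceiling}
Let $W$ be any network, $T\ge1$, $y_0=0$, and $b\in\R^T$ with $\max_t|b_t|\le1/2000$. Consider the hypotheses
\[
H_0:\ (\beta_{1,t},\beta_{2,t})=(0,0)\ \text{for all }t,\qquad H_b:\ (\beta_{1,t},\beta_{2,t})=(b_t,-a_*b_t)\ \text{for all }t .
\]
Under each there is a prior on $\Sigma$ and the intercepts, supported on parameters with $\kappa\le e^{14}$, such that the two resulting laws of $(y_1,\dots,y_T)$ are within total variation distance
\[
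\tfrac1{10}+C\sqrt{\nu_T}\,\|b\| .
\]
The constant $C$ is absolute.
\end{theorem}

\begin{remark}[How the shocks hide a spillover]
Along an eigenvector with eigenvalue $\lambda$, a spillover multiplies the time series of shocks by a matrix that is holomorphic in $\lambda$. The prior gives the shocks of order $T$ leading factors, with loadings that contain a random holomorphic function of $\lambda$. That function absorbs the spillover at a cost that does not depend on the number of eigenvalues. The bound concerns the whole sample, so it constrains smoothers as well as filters.
\end{remark}

The next result evaluates $\nu_T$ and shows what \eqref{eq:A} permits.

\begin{proposition}[Scaling of $\nu_T$ and $\kappa$]\label{prop:scale}
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item \textup{(Any network.)} $\nu_T\le\min\{T,\ \tau_W-1/(N-1)\}$.
\item \textup{(Undirected graphs.)} If $W$ is the row-normalised adjacency matrix of an undirected graph with degrees at most $d\le N/3$, then
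\[
\frac{\min(N-1,T)}{2d}\le\nu_T\le\min(N-1,T)\max_k\lambda_k^2 .
\]
\item \textup{(Hierarchies.)} If only $s$ nodes lie on directed cycles, then $\nu_T\le s-1$. The chain with $w_{12}=1$ and $w_{i,i-1}=1$ for $i\ge2$ has $\nu_T\le1$, although $\tau_W=N-1-2/N$.
\item \textup{(Amplification.)} If $y_0=0$ and $|\beta_{1,t}|+|\beta_{2,t}|\le1$ for all $t$, then $\kappa\le NT\|\Sigma\|\|\Sigma^{-1}\|$.
\end{enumerate}
\end{proposition}

Consider an undirected graph of bounded degree with $\log(NT)\le\min(N,T)$, and dynamics as in (iv). For a suitable fixed $L$, condition \eqref{eq:A} then holds for every $\Sigma$ with condition number up to $e^{\min(N,T)}$.

\subsection{Learning the covariance under drift}

\begin{theorem}[Covariance estimation with free coefficient paths]\label{thm:cov}
Assume \eqref{eq:A}, $\nu_T>0$ and $T\ge T_0(L)$. There are $c,C$, depending only on $L$, such that the following hold with probability at least $1-Ce^{-h/2}$.
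\begin{enumerate}[label=(\roman*),leftmargin=*]
\item \textup{(No direction is underestimated.)} Every eigenvalue of $\Sigma_z^{-1}\hat\Sigma$ is at least $c$.
\item \textup{(Few are overestimated.)} At most $286$ of these eigenvalues exceed $C$, and none does if $\nu(A)<\nu_0$.
\end{enumerate}
\end{theorem}

\begin{remark}[Why several fits are summed]
A single well-fitting path can drive the residual variance to zero in two directions, and weighting by its residual covariance would trust exactly those directions. The proof first shows that no well-fitting path does this in three. It then finds a bounded number of such paths whose affine combinations, with bounded weights, reproduce every other retained path in half of the periods. The true path, rounded to the grid, is among those retained, so the sum of the residual covariances misses no direction.
\end{remark}

\subsection{Tracking accuracy}

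For $0<\alpha\le1/3$, let $\mathcal R_\alpha(\omega,L)$ be the infimum of the numbers $x$ for which some $\calF_T$-measurable $\hat\beta$ satisfies $\Prob(|\hat\beta-\beta_{1,T}|>x)\le\alpha$ throughout $\mathcal P(\omega,L)$. With $1/0=\infty$, put
\[
r_T(\omega)=\min_{1\le m\le T}\max\{\omega(m-1),\,(m\nu_T)^{-1/2}\}.
\]

\begin{theorem}[Minimax accuracy for the current spillover]\label{thm:minimax}
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item \textup{(Any path.)} Assume \eqref{eq:A}, $\nu_T>0$ and $T\ge T_0(L,\alpha)$. For each $1\le m\le T-h-1$, with probability at least $1-\alpha$,
\[
|\tilde\beta_m-\beta_{1,T}|\le\max_{0\le k<m}|\beta_{1,T-k}-\beta_{1,T}|+\frac{C_{L,\alpha}}{\sqrt{m\nu_T}} .
\]
\item \textup{(Optimality.)} Let $L\ge14$. For every network, every $T\ge1$ and every modulus,
\[
c\min\{1,r_T(\omega)\}\le\mathcal R_\alpha(\omega,L)\le C_{L,\alpha}\min\{1,r_T(\omega)\},
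\]
where $c$ is absolute.
\end{enumerate}
\end{theorem}

\begin{remark}[What one cross-section is worth]
For a freely moving spillover the rate is $\min(1,\nu_T^{-1/2})$, so uniformly consistent tracking is possible exactly when $\nu_T\to\infty$. By Proposition~\ref{prop:scale}, this means $\min(N,T)\to\infty$ on undirected graphs of bounded degree. On $d$-regular graphs with $d\le N/3$ and $\max_k|\lambda_k|=O(d^{-1/2})$, it means $\min(N,T)/d\to\infty$. It fails on the chain, and on every network when $T$ is fixed. Although earlier spillovers place no restriction on the current one, earlier periods are needed to learn $\Sigma$.
\end{remark}

\begin{remark}[Drift on the random-walk scale]
For $\omega(k)=\sqrt{qk}$ and $T^{-2}\le q\nu_T\le1$, one finds $r_T(\omega)\asymp(q/\nu_T)^{1/4}$. The fourth-root law that \citet{prp} derive for the Kalman filter thus has a minimax counterpart, with $\nu_T$ in place of their profile information.
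\end{remark}

\subsection{An exact test}

\begin{corollary}[Sign test]\label{cor:test}
Let $\nu_T>0$ and $T\ge192$, and let $N_-$ be the number of negative values among $\hat\beta_{h+2},\dots,\hat\beta_T$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item \textup{(Exactness.)} If $\beta_{1,t}=0$ for all $t>h$, then $N_-\sim\mathrm{Binomial}(T-h-1,1/2)$. This holds for every $\Sigma$ and all other coefficients, without \eqref{eq:A}.
\item \textup{(Power.)} Assume \eqref{eq:A} and $T\ge T_0(L,\alpha)$. If $\beta_{1,t}\ge C_{L,\alpha}(T\nu_T)^{-1/2}$ for all $t>h$, the one-sided binomial test of level $\alpha$ rejects with probability at least $1-\alpha$.
\item \textup{(Optimality.)} For an absolute $c$, no test of level $\alpha$ has power above $\alpha+1/5$ at all parameters with $\kappa\le e^{14}$ and $\beta_{1,t}\equiv c\min\{1,(T\nu_T)^{-1/2}\}$.
\end{enumerate}
\end{corollary}

\section{Discussion}\label{sec:disc}

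Correlated shocks change what a network contributes in two ways. The functional $\tau_W$ sums squared singular values over all directions. The functional $\nu_T$ uses eigenvalues, and only $T$ of them. Under \eqref{eq:A}, letting the own-lag coefficient move freely costs no more than a constant factor beyond this.

\paragraph{Recommended reporting.} The number $\nu_T$ can be computed from $W$ and $T$ alone and can be reported next to $\tau_W$. When it is much smaller, most of the precision suggested by $\tau_W$ comes from the assumed shock covariance.

\paragraph{Limitations.} The results concern the linear Gaussian model, with serially independent shocks, constant $\Sigma$ and no unit effects. They do not cover Poisson observations. The constants are large and Step~2 takes exponential time, so the upper bound establishes what is statistically possible and is not a practical algorithm. When $W$ is far from normal, the least favourable covariances can be very badly conditioned, and prior knowledge that excludes them may allow a better rate.

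\paragraph{Extensions.} We do not know whether \eqref{eq:A} can be removed, or whether the rate can be attained in polynomial time.

\appendix
\section{Proofs}\label{app}

\subsection{Auxiliary lemmas}

We use three published facts.
\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item Let $G$ be a $p\times n$ standard Gaussian matrix with $p\ge n$. Then $\E\|G\|\le\sqrt p+\sqrt n$. Each of the events $s_1>\sqrt p+\sqrt n+x$ and $s_n<\sqrt p-\sqrt n-x$ has probability at most $e^{-x^2/2}$ \citep{ds}. If $2\le n\le p/2$ and $2e\eta\le1$, then $\Prob(s_n\le\eta\sqrt p)\le(2e\eta)^{p/2}$ \citep{chd}.
\item If $\varphi$ is continuous and increasing on $[0,\infty)$ and $x\mapsto\varphi(e^x)$ is convex, then $\sum_k\varphi(|\lambda_k(A)|)\le\sum_k\varphi(s_k(A))$ \citep{weyl}. In particular $\nu(A)\le\|A-aI\|_F^2$ for every $a$.
\item A polynomial $p$ of degree at most four in a Gaussian vector, not almost surely zero, satisfies $\Prob(|p|\le\epsilon\,\E|p|)\le C\epsilon^{1/4}$, with $C$ absolute \citep{cw}.
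\end{enumerate}

\begin{lemma}[Reduction]\label{lem:reduce}
For $T\ge192$ there are $2\le n\le h/24$, a real $n\times N$ matrix $\Pi$ of rank $n$ and a real $A$ such that $\Pi\one=0$, $\Pi W=A\Pi$ and $\nu(A)\ge c\nu_T$. The eigenvalues of $A$ are among the $\lambda_k$.
\end{lemma}
\begin{proof}
Let $j=\min\{\lfloor h/96\rfloor,\lfloor(N-1)/2\rfloor\}\ge1$. From the multiset $\{\lambda_k\}$ remove a pair at maximal distance, and repeat until $j$ pairs have been removed. Call the distances $d_1\ge\dots\ge d_j$. A member $a$ of the last pair is within $d_i$ of both members of pair $i$, and within $d_j$ of each of the $N-1-2j$ remaining eigenvalues. Hence
\[
\nu_T\le2\sum_id_i^2+\min(T,N-1-2j)\,d_j^2\le C\sum_id_i^2,
\]
since either $T\le Cj$ or $N-1-2j\le1$.

Closing the removed multiset under conjugation gives $n\le4j$ eigenvalues. Their squared distances to any point sum to at least $\sum_id_i^2/2$. The space $\one^\perp$ is invariant under $W\T$, with spectrum $\{\lambda_k\}$. By the ordered real Schur form it contains a real invariant subspace with the chosen $n$ eigenvalues. Take a basis of that subspace as the rows of $\Pi$.
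\end{proof}

\begin{lemma}[Few directions can be overfitted]\label{lem:overfit}
Let $q\in\{0,2\}$ and $q<n\le h/24$. Suppose that $z_t\in\R^n$ is adapted and, given $\calF_{t-1}$, Gaussian with covariance $I$. Let $V_t$ be $\calF_{t-1}$-measurable subspaces of dimension at most $q$. With probability at least $1-2e^{-h}$, simultaneously for all choices $r_t\in z_t+V_t$, the $(q+1)$th smallest eigenvalue of $S=h^{-1}\sum_{t\le h}r_tr_t\T$ is at least $c\det(I+S)^{-4/h}$. Here $c\le1$ is absolute.
\end{lemma}
\begin{proof}
Put $k=q+1$. For a fixed $k\times n$ matrix $U$ of rank $k$ let
\[
\Phi(U)=\prod_{t\le h}\exp\{-\tfrac12\operatorname{dist}(Uz_t,UV_t)^2\}.
\]
Choose a predictable unit vector $a_t\in\R^k$ orthogonal to $UV_t$. The distance is at least $|a_t\T Uz_t|$, and $a_t\T Uz_t$ is conditionally Gaussian with variance at least $s_k(U)^2$. Each factor therefore has conditional mean at most $1/s_k(U)$, and $\E\,\Phi(U)s_k(U)^h\le1$.

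For $j=0,1,\dots$ let $J_j$ be the average of $\Phi(U)s_k(U)^h$ over matrices $U$ with independent $\calN(0,e^j/h)$ entries. Then $\E J_j\le1$. With probability at least $1-2e^{-h}$ we have $J_j\le e^{h+j}$ for all $j$. Work on this event.

For any admissible $S$ we have $\Phi(U)\ge\exp\{-h\tr(USU\T)/2\}$. Hence
\[
J_j\ge\det(I+e^jS)^{-k/2}\,\E's_k(U)^h,
\]
where under $\E'$ the rows of $U$ are independent $\calN(0,h^{-1}(S+e^{-j}I)^{-1})$. Suppose that $S$ has $k$ eigenvalues at most $e^{-j}$. Restricting $U$ to their eigenvectors gives $s_k(U)\ge(e^j/2h)^{1/2}s_k(G)$ for a $k\times k$ standard Gaussian $G$. With probability at least $e^{-Ch}$ the matrix $G$ is within distance one of $(\sqrt h+1)I$, and then $s_k(G)\ge\sqrt h$. So $\E's_k(U)^h\ge e^{jh/2-Ch}$.

Write $\ell=\log\det(I+S)$. Since $\log\det(I+e^jS)\le nj+\ell$,
\[
h+j\ge\tfrac12jh-Ch-\tfrac32(nj+\ell).
\]
As $1\le n\le h/24$, this gives $j\le C+4\ell/h$. The claim follows.
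\end{proof}

\begin{lemma}[A bounded committee of paths]\label{lem:committee}
Let $\calC$ be a finite nonempty set of sequences $(\theta_t)_{t\le h}$ in $\R^2$. There are $\theta^1,\dots,\theta^{143}\in\calC$, with repetitions allowed, such that every $\theta\in\calC$ satisfies
\[
\theta_t=\sum_ja_{jt}\theta^j_t,\qquad\sum_ja_{jt}=1,\qquad\sum_j|a_{jt}|\le9
\]
for at least $h/2$ values of $t$, with weights that may depend on $\theta$.
\end{lemma}
\begin{proof}
Say that a set \emph{covers} a point if the point is an affine combination of its members whose absolute weights sum to at most $3$. Every finite planar set is covered by at most three of its points. Indeed, take a simplex of maximal volume within its affine hull. By Cramer's rule all barycentric coordinates lie in $[-1,1]$.

Consequently, among any $144$ points at most three are not covered by the other $143$. Draw $\theta,\theta^1,\dots,\theta^{143}$ independently from any law on $\calC$. By exchangeability, $\theta_t$ is not covered by $\{\theta^j_t\}_j$ with probability at most $1/48$. The minimax theorem for finite games now gives a law $\mu$ on $\calC^{143}$ such that
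\[
\frac1h\sum_tp_t(\theta_t)\le\frac1{48}\quad\text{for every }\theta\in\calC,\qquad p_t(x)=\mu\big(x\text{ is not covered by }\{\theta_t^j\}_j\big).
\]

Let $K_t=\{\theta_t:\theta\in\calC,\ p_t(\theta_t)\le1/12\}$. By Markov's inequality each $\theta\in\calC$ has $\theta_t\in K_t$ in at least $3h/4$ periods. Choose at most three points of $K_t$ that cover $K_t$. A tuple drawn from $\mu$ covers all of them with probability at least $3/4$. Some fixed tuple therefore does so in at least $3h/4$ periods. The two sets of periods share at least $h/2$ elements. On these, composing the two affine combinations gives total absolute weight at most $9$.
\end{proof}

\begin{lemma}[Information in one cross-section]\label{lem:info}
Let $A$ be a real $n\times n$ matrix with eigenvalues in the closed unit disc and $\nu=\nu(A)>0$. Let $z\sim\calN(\mu,I)$ with $\mu$ arbitrary, and let $P$ be an orthogonal projector. Suppose that either
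\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $P=I$, or
\item $\operatorname{rank}(I-P)\le286$, $\nu\ge\nu_0$ and $\|A\|^2\le e^{L'\nu}$ for some $L'\ge0$.
\end{enumerate}
Then $\Prob\{\min_a\|P(A-aI)z\|^2\le\epsilon\nu\}\le C\epsilon^{1/5}$ for all $\epsilon>0$, where $C$ depends only on $L'$.
\end{lemma}
\begin{proof}
Put $U=Pz$ and $V=PAz$. The minimum equals $\|U\wedge V\|^2/\|U\|^2$, where $\|U\wedge V\|^2=\sum_{i<j}(U_iV_j-U_jV_i)^2$. It suffices to prove
\begin{equation}\label{eq:wedge}
Q:=\E\|U\wedge V\|^2\ge c\,\nu\,\E\|U\|^2 .
\end{equation}
The event in question then implies $\|U\|^2\ge\epsilon^{-1/5}\E\|U\|^2$ or $\|U\wedge V\|^2\le\epsilon^{4/5}Q/c$, and Markov's inequality and (F3) apply.

\emph{(a)} Neither $Q$ nor $\nu$ changes when a multiple of $I$ is added to $A$, so assume $\tr A=0$. Take an orthonormal basis $(v_i)$ with $\mu=mv_1$, and write $A=\left(\begin{smallmatrix}a&p\T\\q&A'\end{smallmatrix}\right)$. Split $z\wedge Az$ into its mean, its part linear in $z-\mu$, and its centred quadratic part. These are orthogonal in $L^2$, and their squared norms give
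\[
Q=\Big\|m^2v_1\wedge q+\sum_iv_i\wedge Av_i\Big\|^2+m^2\big\{\|A'-aI\|_F^2+(n+2)\|q\|^2\big\}+n\|A\|_F^2 .
\]
Since $\|\sum_iv_i\wedge Av_i\|^2\le2\|A\|_F^2$ and $n\ge2$, we have $m^4\|q\|^2\le2Q$. If $m^2\le n$, then $\nu\le\|A\|_F^2\le Q/n$. If $m^2>n$, conjugate $A$ by $\operatorname{diag}(1/m,I)$ and apply (F2):
\[
\nu\le\|A'-aI\|_F^2+m^2\|q\|^2+\|p\|^2/m^2\le4Q/m^2 .
\]
As $\E\|z\|^2=m^2+n$, \eqref{eq:wedge} holds with $c=1/8$.

\emph{(b)} Replace $V$ by $V-aU$, with $a$ chosen so that $\E U\T V=0$. Write $S_U=\E UU\T$, $S_V=\E VV\T$ and $X=\E UV\T$. The fourth-moment formula for Gaussian variables with nonzero means gives
\begin{align*}
Q+2\|\E U\wedge\E V\|^2&=\tr S_U\tr S_V-\tr(S_US_V)+2\|X\|_F^2-\tr X^2\\
&\ge\tr S_U\,(\tr S_V-\|S_V\|).
\end{align*}
Each coordinate of $U\wedge V$ is the corresponding coordinate of $\E U\wedge\E V$, plus a linear form in $z-\mu$, plus a quadratic form in $z-\mu$ of rank at most four. The squared mean of such a quadratic form is at most twice its variance. Hence $\|\E U\wedge\E V\|^2\le4Q$. Also $S_V\succeq P(A-aI)(A-aI)\T P$. By interlacing,
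\[
9Q\ge\E\|U\|^2\sum_{k>287}s_k(A-aI)^2 .
\]

Let $D=(A-aI)/\max(1,|a|/2)$. Its eigenvalues have modulus at most $3$, and their squared moduli sum to at least $\nu$. For $|a|>2$ the latter holds because each modulus is at least $1$ and $\nu\le n$. Moreover $\|D\|^2\le9e^{L'\nu}$. Apply (F2) with $\varphi(s)=\log(1+xs^2/9)$ for $x>0$. By concavity $\varphi(s)\ge(s^2/9)\log(1+x)$ for $s\le3$, so
\[
\frac\nu9\log(1+x)\le287\{L'\nu+\log(1+x)\}+\frac x9\sum_{k>287}s_k(D)^2 .
\]
Since $287\le\nu/18$, the choice $\log(1+x)=18(287L'+1)$ gives $\sum_{k>287}s_k(D)^2\ge9\nu/x$. This proves \eqref{eq:wedge}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ceiling}}

We may assume $\sqrt{\nu_T}\|b\|\le1/30$, since otherwise the bound is trivial.

\emph{Step 1: removing the cross-sectional mean.} Let the rows of $P_0$ be an orthonormal basis of $\one^\perp$ and put $x_t=P_0y_t$. Under $H_b$,
\[
x_t=b_tA_0x_{t-1}+P_0\varepsilon_t,\qquad A_0=P_0(W-a_*I)P_0\T,
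\]
and $A_0$ has eigenvalues $\mu_k=\lambda_k-a_*$. Take $\Sigma=P_0\T\Sigma_xP_0+\one\one\T$, with $\Sigma_x$ drawn from a prior specified below. Take $\beta_{0,t}=v_t-b_t(1-a_*)v_{t-1}$, where $v_0=0$ and the other $v_t$ are independent $\calN(0,\sigma_v^2)$. Under $H_0$ use the same formulas with $b=0$.

Then $y_t=v_t\one+y_t^0$, where $y^0$ is the path with zero intercepts and is independent of $v$. As $\sigma_v\to\infty$, the total variation distance between the law of $(x,\bar y)$ and the product of the laws of $x$ and $v$ tends to zero. It therefore suffices to compare the laws of $x$.

\emph{Step 2: the prior.} A linear change of the coordinates $x$ replaces $A_0$ by any similar matrix $A$. By the real Jordan form, $A$ can be taken arbitrarily close to a normal block-diagonal matrix $\Lambda$. A block of $\Lambda$ is multiplication by $\mu_k$, on $\R$ for a real eigenvalue and on $\mathbb C$ for a conjugate pair.

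Put $\rho^2=2\nu_T/T\le2$. Call a block \emph{outer} if $|\mu_k|\ge\rho$ and \emph{inner} otherwise. If $\nu_T>0$, fewer than $T$ eigenvalues are outer. If $\nu_T=0$, all $\mu_k$ vanish. In both cases $\sum_{\rm outer}|\mu_k|^2\le\nu_T$. For inner blocks put $\zeta_k=\mu_k/\rho$.

Let $d=100T$ and $R=1000$. Take independent standard Gaussian matrices $\Xi_l$ of size $d\times d$ and $G_l$ of size $d\times T$, for $l\ge0$. For each inner block take an independent standard Gaussian row vector $f_k$ of length $d$, real or complex as the block requires. On $|\zeta|<1$ define
\begin{equation}\label{eq:ode}
\xi(\zeta)=\sum_{l\ge0}\frac{\Xi_l\,\zeta^l}{(l+1)\sqrt d},\qquad F'=\xi F,\quad F(0)=I .
\end{equation}
The solution $F$ is holomorphic and invertible, and has real Taylor coefficients.

Let $E^{(l)}$ be the $(N-1)\times T$ array whose inner block $k$ is $f_kF(\zeta_k)G_l$ and whose outer blocks have independent standard Gaussian entries. Given $f$ and $F$, all columns of these arrays are independent with a common law $\calN(0,\Sigma^0)$. With further independent standard Gaussian arrays $Z^{(l)}$ and $\eta>0$, let the shocks to $x$ be the columns of
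\[
E=\sum_{l\ge0}R^{-l}A^l\big(E^{(l)}+\eta Z^{(l)}\big).
\]
This specifies the prior, through $\Sigma_x=\sum_lR^{-2l}A^l(\Sigma^0+\eta^2I)(A^l)\T\succ0$. By construction $A\Sigma_xA\T\preceq R^2\Sigma_x$. Since $|b_t|\le1/(2R)$, it follows that $\E x_tx_t\T\preceq\frac43\Sigma_x$ given $\Sigma_x$. As $W$ acts on $x$ by $A+a_*I$, we get $\kappa\le(R+1)^2<e^{14}$.

Now condition instead on $F$ and $(G_l)$. The array $x$ is then centred Gaussian, with covariance continuous in $(A,\eta)$. At $(A,\eta)=(\Lambda,0)$ the blocks are independent, and inner block $k$ of $E$ is
\[
f_kF(\zeta_k)\sum_l(\rho\zeta_k/R)^lG_l .
\]
The matrix multiplying $f_k$ has rank $T$ almost surely, so the covariance at that point is nonsingular. By dominated convergence the law of $x$ converges in total variation as $(A,\eta)\to(\Lambda,0)$, under both hypotheses. It remains to bound the distance at this limit by $1/20+C\sqrt{\nu_T}\|b\|$.

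\emph{Step 3: outer blocks.} These are independent of the inner blocks and of each other. Each is an autoregression with isotropic noise and coefficients $b_t\mu_k$ of modulus at most $1/2$. Their total Kullback--Leibler divergence from $H_b$ to $H_0$ is at most $\frac23\|b\|^2\sum_{\rm outer}|\mu_k|^2\le\nu_T\|b\|^2$.

\emph{Step 4: absorbing the spillover into $F$.} Let $\mathcal E$ be the event that all singular values of $G_0$ lie in $[5\sqrt T,15\sqrt T]$ and $\sum_{l\ge1}(3\rho/R)^l\|G_l\|\le2\sqrt T$. By (F1) and Markov's inequality, $\Prob(\mathcal E^c)\le1/20$. Fix $(G_l)$ in $\mathcal E$.

Let $G_0^+=(G_0\T G_0)^{-1}G_0\T$, and let $J$ be the $T\times T$ matrix with $J_{t-1,t}=b_t$ and zeros elsewhere. Define
\[
Q(\zeta)=I+\sum_{l\ge1}(\rho\zeta/R)^lG_lG_0^+,\qquad D=\rho\,G_0JG_0^+,\qquad H=Q(I-\zeta D)^{-1}Q^{-1}.
\]
On $|\zeta|\le3$ we have $\|Q-I\|\le2/5$. Also $\|D\|_F\le3\rho\|b\|\le1/6$. Hence $\|H-I\|_F\le C\|D\|_F$ and $\|H^{-1}\|\le C$ on that disc. By Cauchy's estimates, $V=H'H^{-1}$ satisfies $\|V\|_F+\|V'\|_F\le C\|D\|_F$ on the unit disc.

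Since $DG_0=\rho G_0J$, the time series of inner block $k$ under $H_b$ is the row vector
\[
f_k(FQ)(\zeta_k)\,G_0(I-\rho\zeta_kJ)^{-1}=f_k(FHQ)(\zeta_k)\,G_0 .
\]
Passing from $H_0$ to $H_b$ thus replaces $F$ by $FH$. The function $FH$ solves the differential equation in \eqref{eq:ode}, with the same initial value, when $\xi$ is replaced by $\xi+U$, where $U=FVF^{-1}$.

\emph{Step 5: the cost of the shift.} The $l$th Taylor coefficient $U_l$ of $U$ is real and depends only on $\Xi_0,\dots,\Xi_{l-1}$. So $\Xi_l$ receives the predictable shift $(l+1)\sqrt d\,U_l$. This map is triangular and invertible on every finite set of initial coefficients. By the chain rule, and then Parseval's identity, the divergence of the law of $\xi+U$ from that of $\xi$ is
\[
\frac d2\,\E\sum_l(l+1)^2\|U_l\|_F^2\le\frac d2\sup_{|\zeta|<1}\E\|(\zeta U)'\|_F^2 .
\]

Put $Y=\sum_l\|\Xi_l\|/\{(l+1)^2\sqrt d\}$. Gr\"onwall's inequality along radii gives $\|F\|,\|F^{-1}\|\le e^Y$. Since $U'=\xi U-U\xi+FV'F^{-1}$,
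\[
\|(\zeta U)'\|_F\le Ce^{2Y}(1+\|\xi(\zeta)\|)\|D\|_F .
\]
By (F1) and Jensen's inequality with weights proportional to $(l+1)^{-2}$, we have $\E e^{8Y}\le C$. The real and imaginary parts of $\xi(\zeta)$ each have independent, identically distributed centred Gaussian entries of variance at most $2/d$, so $\E\|\xi(\zeta)\|^4\le C$. The divergence is therefore at most $Cd\|D\|_F^2\le C\nu_T\|b\|^2$.

Data processing and Pinsker's inequality, together with Step~3 and $\Prob(\mathcal E^c)\le1/20$, give the required bound. \qed

\subsection{Proof of Proposition~\ref{prop:scale}}
(i) Taking $a=0$ gives $\nu_T\le T$. With $P_0$ as above, $P_0WP_0\T$ has eigenvalues $\lambda_k$, trace $-1$ and squared Frobenius norm $\tau_W$. Apply (F2) with $a=-1/(N-1)$.

(ii) The eigenvalues are real, and $\tr W^2=\sum_{i,j}w_{ij}w_{ji}\ge N/d$. For every $a$ it follows that $\sum_k(\lambda_k-a)^2\ge N/d-1-1/(N-1)\ge N/(2d)$. The $\min(N-1,T)$ largest terms carry at least their proportional share. For the upper bound take $a=0$.

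(iii) Ordering the strongly connected components makes $W$ block triangular. Each node on no cycle contributes a zero eigenvalue, and we take $a=0$. For the chain, $s=2$, $\|W\|_F^2=N$ and $\|W\T\one\|^2=N+2$.

(iv) The matrix $W$, and every product of the matrices $\beta_{1,t}W+\beta_{2,t}I$, has absolute row sums at most one and hence norm at most $\sqrt N$. The intercepts do not enter $u\T y_t$ when $u\perp\one$. Summing the contributions of at most $T$ independent shocks gives the bound. \qed

\subsection{Proof of Theorem~\ref{thm:cov}}

Whenever the fallback $\hat\Sigma=I$ is not used, Steps~2 and~3 of the estimator are equivariant under invertible linear changes of $z$. For the analysis we therefore take $\Sigma_z=I$. This replaces $A$ by a similar matrix and preserves $\nu(A)$. By \eqref{eq:kappa},
\begin{equation}\label{eq:white}
\Gamma_t:=\E z_tz_t\T\preceq\kappa I,\qquad\|A\|^2\le\kappa .
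\end{equation}

\emph{The case $\nu(A)<\nu_0$.} Here $\kappa\le C$, by Lemma~\ref{lem:reduce} and \eqref{eq:A}. With $B_t=\beta_{1,t}A+\beta_{2,t}I$ we have $B_t\Gamma_{t-1}B_t\T=\Gamma_t-I\preceq(1-1/\kappa)\Gamma_t$. Iterating and using Cauchy--Schwarz gives, for unit $u$,
\[
|\E(u\T z_t)(u\T z_s)|\le\kappa(1-1/\kappa)^{|t-s|/2}.
\]
Let $Z=[z_1,\dots,z_h]$. For unit $u$ and $v$, the Gaussian variable $u\T Zv$ then has second moment at most $4\kappa^2$. A union bound over $1/4$-nets gives $S(0)\preceq CI$ with probability at least $1-e^{-h}$. Lemma~\ref{lem:overfit} with $q=0$ then gives $S(0)\succeq cI$.

\emph{The case $\nu(A)\ge\nu_0$.} Here $n\ge\nu(A)>2$. Since $\nu_T\le T$, we have $\log\kappa\le Ch$. Choose $C_0\ge1$ so that $(h+1)n\kappa e^h\le e^{C_0h}$. With probability at least $1-Ce^{-h/2}$ all of the following hold.
\begin{enumerate}[label=(E\arabic*),leftmargin=*]
\item $\sum_{t=0}^h\|z_t\|^2\le e^{C_0h}$.
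\item $\sum_{t\le h}e_te_t\T\preceq9hI$, and $\sum_{t\in J}e_te_t\T\succeq chI$ for all $J\subset\{1,\dots,h\}$ with $|J|\ge h/2$.
\item The conclusion of Lemma~\ref{lem:overfit} holds for $V_t=\{0\}$ and for $V_t=\operatorname{span}(Az_{t-1},z_{t-1})$.
\end{enumerate}
Here (E1) follows from Markov's inequality. For (E2) use (F1) with a small absolute $\eta$ and a union bound over at most $2^h$ sets.

\emph{Step 1: the floor and the rounded truth.} By (E1), $S(0)\preceq e^{C_0h}I$, so $\log\det(I+S(0))\le Cnh$. By (E3) with $q=0$,
\[
e^{-Ch}I\preceq e^{-C_0h}S(0)\preceq I .
\]
Let $\theta^\circ$ be the true path rounded to the grid. By (E1) and \eqref{eq:white}, $\sum_t\|r_t(\theta^\circ)-e_t\|^2\le1$. For $T\ge T_0$, (E2) then gives
\begin{equation}\label{eq:truth}
S_+(\theta^\circ)\preceq20I,\qquad\sum_{t\in J}r_t(\theta^\circ)r_t(\theta^\circ)\T\succeq chI\quad\text{whenever }|J|\ge h/2 .
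\end{equation}

\emph{Step 2: the set $\calC_0$.} Write $\ell(\theta)=\log\det(I+S(\theta))$. By (E3), all but the two smallest eigenvalues $s$ of $S(\theta)$ satisfy $s\ge\frac c2e^{-4\ell(\theta)/h}(1+s)$. For each of the two smallest, the corresponding eigenvalue of $S_+(\theta)$ is at least $\max(s,e^{-Ch})\ge\frac12e^{-Ch}(1+s)$. Multiplying, and using $4n/h\le1/2$, we find a constant $C_3$ such that
\begin{equation}\label{eq:det}
\log\det S_+(\theta)\ge\tfrac12\ell(\theta)-C_3h\qquad\text{for all }\theta .
\end{equation}

Set $C_1=C_3+1$. Since $\det S_+(\theta^\circ)\le20^n\le e^h$, we have $\theta^\circ\in\calC_0$. Every $\theta\in\calC_0$ has $\log\det S_+(\theta)\le(C_1+1)h$, and so $\ell(\theta)\le Ch$ by \eqref{eq:det}. Applying (E3) again, there is $c_2>0$ such that $S_+(\theta)$ has at most two eigenvalues below $c_2$ for every $\theta\in\calC_0$.

\emph{Step 3: the set $\calC$.} Set $C_2=20/c_2$. Step~2 and \eqref{eq:truth} show that $\theta^\circ\in\calC$. For any $\theta\in\calC$, take $\theta'=\theta^\circ$ in the definition of $\calC$. It follows that $S(\theta)$ has at most two eigenvalues above $20C_2$.

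\emph{Step 4: the sum.} By Step~3, $\hat\Sigma$ has at most $2\cdot143=286$ eigenvalues above $143\cdot20C_2$. This is (ii). For (i), note that $r_t(\theta)$ is an affine function of $\theta_t$. Lemma~\ref{lem:committee}, applied to $\theta^\circ\in\calC$, gives a set $J$ of at least $h/2$ periods on which
\[
\{u\T r_t(\theta^\circ)\}^2\le81\sum_j\{u\T r_t(\theta^j)\}^2\qquad\text{for all }u .
\]
Summing over $J$ and using \eqref{eq:truth} gives $\hat\Sigma\succeq cI$. \qed

\subsection{Proof of Theorem~\ref{thm:minimax}}

\emph{(i)} Keep the coordinates with $\Sigma_z=I$. Condition on $\calF_h$, on the event of Theorem~\ref{thm:cov}, which has probability at least $1-\alpha/2$ for $T\ge T_0$. Let $P$ project onto the eigenvectors of $\hat\Sigma$ with eigenvalue at most $C$.

By the Gauss--Markov theorem $\hat\beta_t=w_t\T z_t$, where $w_t$ minimises $w\T\hat\Sigma w$ subject to $w\T Az_{t-1}=1$ and $w\T z_{t-1}=0$. Hence $\delta_t=\hat\beta_t-\beta_{1,t}=w_t\T e_t$ is $\calN(0,\|w_t\|^2)$ given $\calF_{t-1}$. Comparing $w_t$ with the shortest feasible vector in the range of $P$ gives
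\[
c\|w_t\|^2\le w_t\T\hat\Sigma w_t\le\frac{C}{\min_a\|P(A-aI)z_{t-1}\|^2}.
\]

For $t\ge h+2$, Lemma~\ref{lem:info} applies to $z_{t-1}$ given $\calF_{t-2}$. Case (a) applies if $\nu(A)<\nu_0$. Otherwise case (b) applies, because $\log\|A\|^2\le L(1+\nu_T)\le L'\nu(A)$ with $L'$ depending only on $L$. Thus $\Prob(\nu_T\|w_t\|^2>y\mid\calF_{t-2})\le Cy^{-1/5}$. For each sign and all $x>0$ it follows that
\begin{equation}\label{eq:pi}
\Prob(\pm\delta_t>x/\sqrt{\nu_T}\mid\calF_{t-2})\le\pi(x),
\end{equation}
where $\pi$ is a nonincreasing function, depending only on $L$, with $\pi(x)\le\frac12-c\min(x,1)$ and $\pi(x)\to0$ as $x\to\infty$.

Fix a sign, and let $X$ count the events in \eqref{eq:pi} over the last $m$ periods. Azuma's inequality, applied separately to odd and even $t$, gives
\begin{equation}\label{eq:azuma}
\Prob\{X\ge m\pi(x)+ms\}\le2e^{-ms^2/2},\qquad s>0 .
\end{equation}
Take $x=K/\sqrt m$ with $K\ge1$. If $m\ge K$, then \eqref{eq:azuma} gives $\Prob(X\ge m/2)\le2e^{-cK}$. If $m<K$, Markov's inequality gives $\Prob(X\ge m/2)\le2\pi(\sqrt K)$. Choose $K=K(L,\alpha)$ so that both bounds are at most $\alpha/4$. With overall probability at least $1-\alpha$, both counts are below $m/2$. On that event the median satisfies the stated bound.

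\emph{(ii), upper bound.} Write $r=r_T(\omega)$. Since $\nu_T\le T$, we have $r\ge1/T$. If $T<T_0$ or $r>1$, the estimator $0$ has error at most $2\le C\min(1,r)$. Otherwise let $m_*$ attain the minimum that defines $r$, and apply (i) with $m=\lceil m_*/3\rceil\le T-h-1$.

\emph{(ii), lower bound.} Let $\delta=c_0\min(1,r)$ with $c_0\le1/2000$, and put $b_{T-k}=\max\{\delta-\omega(k),0\}$ for $0\le k<T$. By subadditivity, $b$ has modulus $\omega$. Let $m\ge1$ be its number of nonzero entries. Then $\omega(m-1)<\delta<r$, so the definition of $r$ forces $(m\nu_T)^{-1/2}\ge r$. Hence $\nu_T\|b\|^2\le m\nu_T\delta^2\le c_0^2$.

For small absolute $c_0$, the two laws of Theorem~\ref{thm:ceiling} are within distance $1/5$. Both priors are supported in $\mathcal P(\omega,L)$, since $L\ge14$, and their values of $\beta_{1,T}$ differ by $\delta$. Under one of them, any estimator errs by at least $\delta/2$ with probability at least $2/5>\alpha$. \qed

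\subsection{Proof of Corollary~\ref{cor:test}}
(i) Since $\nu(A)>0$, the polynomial $z\wedge Az$ is not identically zero. The two regressors are therefore linearly independent almost surely. Under the null, $\hat\beta_t=w_t\T e_t$ with $w_t$ nonzero and $\calF_{t-1}$-measurable, whatever the quality of $\hat\Sigma$. The signs are thus independent and fair.

(ii) Put $m=T-h-1\ge T/3$ and $x=K/\sqrt m$, and take $T_0$ so large that $x\le1$. If $\beta_{1,t}\ge x/\sqrt{\nu_T}$, then $\hat\beta_t<0$ implies $-\delta_t>x/\sqrt{\nu_T}$. By \eqref{eq:azuma} and Theorem~\ref{thm:cov}, $N_-\le m/2-cK\sqrt m$ with probability at least $1-\alpha$ once $K$ is large. By Hoeffding's inequality, the binomial test rejects at such values once $K$ is large.

(iii) Apply Theorem~\ref{thm:ceiling} to the constant path, with $c$ so small that the distance is at most $1/5$. \qed

\end{document}
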